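# Percolation on preferential attachment graphs with a change point: a critical change time and varying exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhamidi, Jin and Nobel showed that changing the parameter of a preferential attachment tree at time $\gamma n$ leaves the degree exponent intact, however small $\gamma$ is. We ask whether the connectivity of the network has equally long memory. We study bond percolation when each vertex brings $m\ge2$ edges, and find an explicit critical change time $\gamma_c$, which is positive exactly when the change strengthens preferential attachment. For $\gamma>\gamma_c$ the percolation threshold equals that of the unchanged model and the transition has infinite order. At $\gamma=\gamma_c$ the constant in the essential singularity is halved. For $\gamma<\gamma_c$ the threshold moves and the transition has finite order, with an explicit exponent that varies continuously with $\gamma$ and diverges at $\gamma_c$. In every case we determine the size of the emerging giant component up to constant factors.

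## 1. Introduction

Networks that grow by reinforcement are strongly shaped by their early history. Bhamidi, Jin and Nobel [5] made this precise for a preferential attachment tree whose parameter switches from $\alpha$ to $\beta$ once a fraction $\gamma$ of the vertices has arrived. The limiting degree distribution depends on all three parameters, but its tail exponent depends on $\alpha$ alone.

The degree exponent is often used as a proxy for how a network withstands random failures or carries an epidemic. Both are questions about percolation, so it is natural to ask whether percolation is also governed by the rule in force before the change. Our aims are the following.

(a) We find the percolation threshold of the change point model. It is unaffected by the change unless $\beta<\alpha$ and the change comes before a critical time.

(b) We find the rate at which the giant component emerges. A sufficiently early change alters the order of the phase transition.

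### 1.1. Organization of the paper

Sections 1.2 and 1.3 give the model and notation, and Section 2 the results. Section 3 treats multiple change points and related work. Section 4 reduces the problem to a two-dimensional linear differential equation. Section 5 analyzes the critical behavior, and Section 6 transfers the conclusions to the finite graph.

### 1.2. Model formulation

Fix an integer $m\ge2$ and parameters $\alpha>0$, $\beta>-m$ and $\gamma\in(0,1)$. The multigraph $G_1$ is a single vertex. Given $G_t$, vertex $t+1$ sends out $m$ edges. Their targets are chosen independently, vertex $u\le t$ being chosen with probability
$$
\frac{d_u(t)+m+\delta}{Z_t},\qquad Z_t=(m+\delta)t+m(t-1). \tag{1.1}
$$
Here $d_u(t)$ is the number of edges received by $u$ in $G_t$. We take $\delta=\alpha$ if $t+1\le\gamma n$ and $\delta=\beta$ afterwards. Setting $m=1$ gives the tree of [5].

Let $G_n(p)$ be obtained by keeping each edge of $G_n$ independently with probability $p$. Write $C_1$ and $C_2$ for the numbers of vertices in its two largest components.

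### 1.3. Preliminary notation

For $\delta>-m$ put
$$
\rho_\delta=\frac{m+\delta}{2m+\delta},\qquad \eta_\delta=\frac{m(1+p+p\delta)}{2m+\delta},\qquad v_\delta=(1-p)\rho_\delta\eta_\delta,\qquad \omega_\delta=\sqrt{v_\delta-\tfrac14}.
$$
The last three depend on $p$. The threshold without a change point, identified in [13], is $p_\delta=0$ for $\delta\le0$ and
$$
p_\delta=\frac{\delta}{2\big(m(m+\delta)+\sqrt{m(m-1)(m+\delta)(m+1+\delta)}\big)}\qquad\text{for }\delta>0. \tag{1.2}
$$
We check in Section 4.1 that $v_\alpha$ increases on $[0,p_\alpha]$, that $v_\alpha(p_\alpha)=1/4$, and that its derivative at $p_\alpha$ is
$$
\kappa=\frac{\alpha\sqrt{m(m-1)(m+\alpha)(m+1+\alpha)}}{(2m+\alpha)^2}.
$$
For $0\le p\le p_\alpha$ define
$$
\lambda(p)=\tfrac12-\sqrt{\tfrac14-v_\alpha},\qquad \Lambda(p)=v_\beta-\tfrac12+\Big(\frac{\lambda(p)\,\eta_\beta}{\eta_\alpha}\Big)^2 .
$$
Let $\ell(p)\in(0,\infty]$ be the first positive zero of
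$$
y_p(x)=\cos(\omega_\beta x)-\Lambda(p)\,\frac{\sin(\omega_\beta x)}{\omega_\beta}. \tag{1.3}
$$
This function is real also for imaginary $\omega_\beta$, and is read as $1-\Lambda x$ when $\omega_\beta=0$. The **critical change time** is
$$
\gamma_c=e^{-\ell(p_\alpha)} .
$$
We write $f\asymp g$ if $f/g$ lies between two positive constants depending only on the parameters of the graph.

## 2. Results

### 2.1. The percolation threshold

**Theorem 2.1.** *There are a function $\zeta$ and a number $p_c\in(0,p_\alpha]$ such that for each $p\in(0,1)$,*
$$
C_1/n\xrightarrow{\ \mathrm P\ }\zeta(p),\qquad C_2/n\xrightarrow{\ \mathrm P\ }0,\qquad\text{and}\qquad \zeta(p)>0\iff p>p_c. \tag{2.1}
$$
*We have $\gamma_c\in(0,1)$ if $\beta<\alpha$, and $\gamma_c=0$ if $\beta\ge\alpha$. Moreover:*

*(i) If $\gamma\ge\gamma_c$, then $p_c=p_\alpha$.*

*(ii) If $\gamma<\gamma_c$, then $p_c$ is the unique solution of $\ell(p)=\log(1/\gamma)$. The map $\gamma\mapsto p_c$ is an increasing homeomorphism from $(0,\gamma_c)$ onto $(p_\beta,p_\alpha)$.*

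**Remark 1.** Take $m=2$ with $\alpha=6$ and $\beta=1$, the values simulated in [5]. Then $p_\alpha=3/28\approx0.107$, $p_\beta\approx0.046$ and $\gamma_c\approx0.02$. So if the first three percent of the vertices use the old rule, the remaining ninety-seven percent do not move the threshold at all.

### 2.2. The order of the phase transition

**Theorem 2.2.** *The following hold as $\varepsilon\downarrow0$.*

*(a) If $\gamma>\gamma_c$, then*
$$\zeta(p_c+\varepsilon)\asymp\exp\Big(-\frac{\pi}{2\sqrt{\kappa\varepsilon}}\Big).$$

*(b) If $\gamma=\gamma_c$, then*
$$\zeta(p_c+\varepsilon)\asymp\frac1{\sqrt\varepsilon}\exp\Big(-\frac{\pi}{4\sqrt{\kappa\varepsilon}}\Big).$$

*(c) If $\gamma<\gamma_c$, then with $\lambda_*=\lambda(p_c)\in(0,\frac12)$,*
$$
\zeta(p_c+\varepsilon)\asymp\begin{cases}\varepsilon^{\lambda_*/(1-2\lambda_*)}&\text{if }\lambda_*>1/3,\\ \varepsilon/\log(1/\varepsilon)&\text{if }\lambda_*=1/3,\\ \varepsilon&\text{if }\lambda_*<1/3.\end{cases}
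$$

**Remark 2.** By Theorem 2.1(ii), the exponent $\max\{1,\lambda_*/(1-2\lambda_*)\}$ is continuous and nondecreasing in $\gamma$, and tends to infinity as $\gamma\uparrow\gamma_c$. In the example of Remark 1 we have $\lambda(p_\beta)<1/3$. There, every exponent in $[1,\infty)$ is obtained by moving the change point alone.

## 3. Discussion

### 3.1. Multiple change points

Say that vertex $u$ has *age* $\log(n/u)$. Suppose that a vertex of age $x$ uses the parameter $\delta(x)>-m$. Here $\delta(\cdot)$ is a right-continuous step function with finitely many jumps, and $\delta(x)=\alpha>0$ for $x\ge a$, where $a>0$. A single change point corresponds to $a=\log(1/\gamma)$ and $\delta=\beta$ on $[0,a)$.

Write $\rho,\eta,v$ for the step functions $\rho_{\delta(x)},\eta_{\delta(x)},v_{\delta(x)}$. Consider continuous solutions on $[0,\infty)$ of
$$
h'=vh+(1-p)\eta^2k,\qquad k'=-(1-p)\rho^2h+(1-v)k. \tag{3.1}
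$$
The coefficient matrix has trace $1$ and determinant $v$. Hence $h''-h'+vh=0$ between jumps, and the Wronskian of two solutions is a multiple of $e^x$ on all of $[0,\infty)$.

For $p\le p_\alpha$, let $(h_p,k_p)$ be the solution with
$$
h_p(x)=e^{\lambda(p)(x-a)},\qquad k_p(x)=\frac{\lambda(p)^2}{(1-p)\eta_\alpha^2}\,h_p(x)\qquad(x\ge a). \tag{3.2}
$$
Let $p_*$ be the smallest $p\in[0,p_\alpha]$ with $h_p(0)=0$, and put $p_*=p_\alpha$ if there is none. We distinguish three cases:

- **(a)** $p_*=p_\alpha$ and $h_{p_*}(0)\ne0$;
- **(b)** $p_*=p_\alpha$ and $h_{p_*}(0)=0$;
- **(c)** $p_*<p_\alpha$.

**Theorem 3.1.** *We have $p_*>0$, and (2.1) holds with $p_c=p_*$. In each of the cases (a), (b), (c), the corresponding estimate of Theorem 2.2 holds.*

We prove this theorem directly. Section 5.5 shows that it implies Theorems 2.1 and 2.2.

### 3.2. Change points in preferential attachment

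Work following [5] has concentrated on degrees and on inference. General attachment functions and early changes are treated in [2], and likelihood methods in [8]. Detection of a late change from one snapshot is studied in [4, 11]. We know of no earlier treatment of percolation on these graphs.

### 3.3. Percolation on growing networks

Infinite-order transitions in growing networks were derived in the physics literature [10, 14]. They were proved for the uniformly grown graph in [6], for the growing $m$-out graph and the case $\delta=0$ in [16], and for preferential attachment with variable out-degree in [12].

Hazra, van der Hofstad and Ray [13] obtained (1.2) for sequential variants of (1.1) with constant $\delta$, using the locality theorem of [1]. They conjectured that the transition has infinite order. Theorem 2.2(a) includes $\beta=\alpha$ and agrees with this. Our concern here is the effect of the change: the critical time $\gamma_c$, the displaced threshold, and the regimes (b) and (c).

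The three forms in (c) are those known for rank-one random graphs with degree exponent $\tau=1+1/\lambda_*$; see [7, 9]. There is a heuristic reason, which the proofs do not use. Subcritical clusters in preferential attachment type graphs are much larger than the degrees [15], and here the cluster of vertex $u$ should have size about $(n/u)^{\lambda(p)}$. The vertices arriving after the change glue these clusters together. The relevant power law is therefore that of the clusters at $p=p_c$, and $p_c$ depends on $\gamma$.

### 3.4. Proof techniques

The Pólya urn representation [3] behind [13] relies on exchangeability, which a change point destroys. We use instead the classical description of preferential attachment by copying edges, which was also used in the change point setting in [11]. It yields four nonlinear differential equations for survival probabilities.

Two facts make these tractable. Their linearization satisfies a Green identity (Lemma 4.4), and it can be solved using (3.1) (Lemma 4.5). Every critical estimate then comes from pairing the nonlinear solution with a suitable linear one. Oscillating test functions in logarithmic time are familiar from the study of infinite-order transitions [6, 16].

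## 4. Proofs

We work in the setting of Section 3.1. The letters $c,C$ denote positive constants that may change from line to line. Derivatives at jumps are right derivatives.

### 4.1. Preliminaries

Put $\nu=1-\rho+mp\rho$ and $\varsigma=\sqrt{(m-1)\rho(1+(m-1)\rho)}$. Expanding gives
$$
\eta=(1-(m-1)p)(1-\rho)+mp\rho\le\nu,\qquad \tfrac14-v=(\tfrac12-\nu)^2-p^2\varsigma^2. \tag{4.1}
$$
The factor $\frac12-\nu-p\varsigma=\rho-\frac12-p(m\rho+\varsigma)$ vanishes at $p_\delta$ if $\delta>0$. It is negative for all $p>0$ if $\delta\le0$. So for $p>0$,
$$
p\le p_\delta\iff v_\delta\le\tfrac14\ \text{ and }\ \nu_\delta<\tfrac12. \tag{4.2}
$$
We also get $v_\alpha(p_\alpha)=\frac14$ and $v_\alpha'(p_\alpha)=(2\rho_\alpha-1)\varsigma_\alpha=\kappa$. Since $v_\alpha$ is concave in $p$, both $v_\alpha$ and $\lambda$ increase on $[0,p_\alpha]$.

Note that $p_\alpha<1/(2m)$. We use (3.1) only for $p<1/(2m)$, where $\eta>0$.

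### 4.2. The local limit

Build an auxiliary graph $\Gamma_n(p)$ whose *nodes* are the vertices and the edges of $G_n$. An edge is *owned* by the vertex that sent it, and has the same age as its owner.

Independently, each edge owned by $t+1$ draws a *pointer*. It points to any given vertex $u\le t$ with probability $(m+\delta)/Z_t$, and to any given edge of $G_t$ with probability $1/Z_t$. Its target is the vertex reached by following pointers. This reproduces (1.1).

The links of $\Gamma_n(p)$ are all the pointers, together with the links from edges to their owners, each of the latter kept with probability $p$. Contracting the pointers gives $G_n(p)$. Hence the two graphs induce the same partition of the vertices into components.

Define a random tree $\mathcal T$, rooted at a vertex of $\mathrm{Exp}(1)$ age, by the following independent rules for a node of age $x$.

1. A vertex owns $m$ edges, and an edge has one owner. Each ownership link is kept with probability $p$.
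2. An edge points to a node of age $x+\mathrm{Exp}(1)$. That node is a vertex with probability $\rho(x)$ and an edge otherwise.
3. The ages of the edges pointing to the node form a Poisson process on $(0,x)$. Its intensity is $m\rho(y)\,dy$ for a vertex and $(1-\rho(y))\,dy$ for an edge.

The link through which a node was reached counts towards rules 1 and 2. The process in rule 3 is always generated in full. Let $\zeta(p)$ be the probability that the cluster of the root is infinite. It is nondecreasing in $p$.

**Lemma 4.1.** *Let $N_K$ count the vertices whose component in $\Gamma_n(p)$ has at least $K$ nodes. Then $N_K/n$ converges in probability to the probability that the root cluster of $\mathcal T$ has at least $K$ nodes. This remains true if the change times are moved by $o(n)$.*

*Proof.* Explore the components of two independent uniform vertices, stopping each once $K$ nodes have been found. Processing a node reveals its ownership links, its pointer, and all pointers into it. Given the past, the unrevealed pointers are independent, and are conditioned only to avoid at most $2K$ processed nodes.

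Fix $L$, and stop also on meeting an age above $L$. Until then the conditioning changes the relevant probabilities by factors $1+O(1/n)$. The expected number of revealed nodes is bounded. So the probability that a new pointer connects to an owner already met, or to one of its edges, is $O(1/n)$.

An outgoing pointer chooses an asymptotically uniform earlier time, which gives rule 2. Incoming pointers are independent events of probability $O(1/n)$. There are $mn\,ds$ edges born in $[ns,n(s+ds)]$. Each points to a given earlier vertex with probability $(1+o(1))\rho/(ns)$, and to a given earlier edge with probability $(1+o(1))(1-\rho)/(mns)$. The Poisson limit theorem with $y=\log(1/s)$ gives rule 3.

The limiting rules are weakly continuous in the age outside a finite set, which is hit with probability zero. So the two stopped explorations converge, step by step, to independent explorations of $\mathcal T$. Letting $L\to\infty$ gives convergence of the first two moments of $N_K/n$, and the claim follows. ∎

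### 4.3. Equations for the survival probabilities

For a node of age $x$, we name the probability of an infinite cluster as follows:

- $S(x)$ for a vertex, and $Y(x)$ for a vertex with one owned edge removed;
- $T(x)$ for an edge, $E(x)$ for an edge without its pointer, and $O(x)$ for an edge without its owner.

Set
$$
I(x)=\int_0^x(1-\rho)E,\quad J(x)=\int_0^xm\rho E,\quad P=\overline T,\quad Q=\overline S,\quad U=(1-\rho)P+\rho Q,
$$
where $\overline f(x)=\int_x^\infty e^{x-y}f(y)\,dy$. Then $\zeta=Q(0)$. Independence of the branches gives
$$
\begin{gathered}
1-O=e^{-I}(1-U),\qquad 1-Y=e^{-J}(1-pO)^{m-1},\qquad 1-S=e^{-J}(1-pO)^m,\\
1-E=e^{-I}(1-pY),\qquad 1-T=(1-E)(1-U).
\end{gathered}\tag{4.3}
$$
Thus $X=(I,J,P,Q)$ satisfies
$$
I'=(1-\rho)E,\qquad J'=m\rho E,\qquad P'=P-T,\qquad Q'=Q-S. \tag{4.4}
$$
By a *solution* on $[0,L]$ with $L\ge2$, or on $[0,\infty)$, we mean any solution of (4.3)–(4.4) with $I(0)=J(0)=0$, $I,J\ge0$ and $P,Q\in[0,1]$. On $[0,\infty)$, boundedness forces $P=\overline T$ and $Q=\overline S$.

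The linear parts of $E,T,S$ at $X=0$ are
$$
E_0=I+pJ+(m-1)p^2(I+U),\qquad T_0=E_0+U,\qquad S_0=J+mp(I+U).
$$
Define the *defect* $d=(d_E,d_T,d_S)=(E_0-E,\,T_0-T,\,S_0-S)$. We use $|\cdot|$ for the $\ell^1$ norm.

**Lemma 4.2.** *Uniformly over solutions, and over $p$ in compact subsets of $(0,1)$:*

*(i) $d\ge0$, $|d|\le C\min(|X|,|X|^2)$, and $d_S\ge c\min(J,J^2)$;*

*(ii) $|X(y)|\le e^{C|x-y|}|X(x)|$;*

*(iii) $|X(x)|\asymp I(x)\asymp J(x)$ for $x\ge1$;*

*(iv) $Q(0)\asymp|X(0)|$ for solutions on $[0,\infty)$.*

*Proof.* The inequalities $1-e^{-s}\le s$ and $1-(1-s)(1-t)\le s+t$ give $d\ge0$. Taylor's formula and $|d|\le E_0+T_0+S_0$ give the upper bound. Also $S\le1-e^{-J}+mp(I+U)$, so $d_S\ge J-1+e^{-J}$. This proves (i). It follows that $|X'|\le C|X|$, which gives (ii).

Clearly $I\asymp J$. By (4.3) and $m\ge2$ we have $E\ge p^2U$. Since $(P+Q)'\le P+Q$,
$$J(x)\ge c\int_{x-1}^x(P+Q)\ge c\,(P+Q)(x).$$
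This proves (iii). Finally $J(1)\le m$, so $Q(0)\ge e^{-1}(1-e^{-J(1)})\ge cJ(1)\ge c|X(0)|$. ∎

**Lemma 4.3.** *For each $p\in(0,1)$ there is at most one nonzero solution on $[0,\infty)$.*

*Proof.* For a nonzero solution, $I(1)>0$ and $E\ge1-e^{-I}$. Hence $I,J\to\infty$ and $E,T,S\to1$. It follows that $P$, $Q$, $E$, $T$, $S$ are bounded away from zero.

Given two nonzero solutions, let $\sigma>0$ be the infimum over $x$ of the ratios $E^1/E^2$, $T^1/T^2$ and $S^1/S^2$. Suppose $\sigma<1$. Then $I^1\ge\sigma I^2$ and $J^1\ge\sigma J^2$. Since the ratios tend to $1$, we also have the strict inequalities $P^1>\sigma P^2$ and $Q^1>\sigma Q^2$.

As functions of $(I,J,U)$, the quantities $E,T,S$ are increasing, and strictly so in $U$. They are built from the maps $1-e^{-s}$, $ps$ and $s+t-st$, so each satisfies $f(\sigma\,\cdot)\ge\sigma f(\cdot)$. Therefore all three ratios exceed $\sigma$ everywhere, as do their left limits at the jumps of $\rho$. They are piecewise continuous and tend to $1$, which contradicts the definition of $\sigma$. So $\sigma\ge1$, and symmetry finishes the proof. ∎

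### 4.4. The linearized system

A *linear solution* $\tilde X=(\tilde I,\tilde J,\tilde P,\tilde Q)$ is a real or complex solution of (4.4) with $(E,T,S)$ replaced by $(E_0,T_0,S_0)$. No boundary condition is imposed. Put $\tilde U=(1-\rho)\tilde P+\rho\tilde Q$ and
$$
\langle\tilde X,d\rangle=m\tilde Ud_E+m\tilde Id_T+\tilde Jd_S .
$$

**Lemma 4.4 (Green identity).** *Let $X$ satisfy (4.4) with $(E,T,S)=(E_0,T_0,S_0)-d$, for any $d$. Let $\tilde X$ be a linear solution, and put*
$$
W=e^{-x}\big[m(I\tilde P-\tilde IP)+J\tilde Q-\tilde JQ\big].
$$
*Then $W'=-e^{-x}\langle\tilde X,d\rangle$.*

*Proof.* Write $\tilde E=E_0(\tilde X)$, and similarly $\tilde T,\tilde S$. By (4.4),
$$
e^xW'=(m\tilde UE+m\tilde IT+\tilde JS)-(mU\tilde E+mI\tilde T+J\tilde S).
$$
With $V=I+U$ and $\tilde V=\tilde I+\tilde U$,
$$
m\tilde UE_0+m\tilde IT_0+\tilde JS_0=m\big(1+(m-1)p^2\big)V\tilde V-mU\tilde U+mp(J\tilde V+\tilde JV)+J\tilde J .
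$$
This is symmetric in $X$ and $\tilde X$, so only the defect terms remain. ∎

**Lemma 4.5 (Reduction).** *Let $(h,k)$ solve (3.1) and put $f=(1-p)(\rho h+\eta k)$. Suppose that on some interval*
$$\tilde I'=(1-\rho)f,\qquad \tilde J'=m\rho f,\qquad (1-(m-1)p)\tilde I+p\tilde J=h.$$
*Define*
$$
w=\frac{(1-mp)k-\tilde I-p\tilde J}{(m-1)p^2},\qquad \tilde P=w+k-\tilde I,\qquad \tilde Q=mpw+mk+\tilde J .
$$
*Then $\tilde X$ is a linear solution on that interval, and $E_0(\tilde X)=f$.*

*Proof.* We have $\tilde I+\tilde U=\rho(\tilde I+\tilde J)+(1+(m-1)\rho)k+\nu w$. Substitute this in $E_0$ and use $(m-1)p^2+1-mp=(1-p)(1-(m-1)p)$. The coefficients of $\tilde I$, $\tilde J$ and $k$ become
$$(1-p)\rho\,(1-(m-1)p),\qquad (1-p)\rho p,\qquad (1-p)\eta.$$
Hence $E_0(\tilde X)=f$.

Next, (3.1) says that $h'=\eta f$ and $k'=k-\rho f$. As $(1-mp)\rho+\nu=1$,
$$
w-w'=\frac{f-\tilde I-p\tilde J}{(m-1)p^2}=\tilde I+\tilde U .
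$$
It follows that $\tilde P-\tilde P'=f+\tilde U$ and $\tilde Q-\tilde Q'=\tilde J+mp(\tilde I+\tilde U)$. ∎

By (4.1) and $h'=\eta f$, the following two choices satisfy the hypotheses of the lemma.

- The *lift* $\tilde X$ of $h$ is defined on $[0,\infty)$ by $\tilde I(0)=0$ and $\tilde J(0)=h(0)/p$.
- The *tail lift* $X^\circ$ is defined on $[a,\infty)$ by $I^\circ=(1-\rho)h/\eta$ and $J^\circ=m\rho h/\eta$.

The difference $\tilde X-X^\circ$ is constant on $[a,\infty)$. This constant, and the values of $\tilde X$ on $[0,a]$, are $O(|h(a)|+|k(a)|)$.

If $I(0)=J(0)=0$ and $W(x)\to0$ as $x\to\infty$, then Lemma 4.4 applied to the lift gives
$$
-h(0)\,Q(0)=p\int_0^\infty e^{-x}\langle\tilde X,d\rangle\,dx. \tag{4.5}
$$
A solution of the nonlinear system grows at most linearly. For such $X$, (4.5) holds whenever $(h,k)=O(e^{zx})$ with $z<1$.

**Lemma 4.6.** *Fix $q\in(0,p_\alpha]$. For $p$ near $q$ there are positive $c_1,\dots,c_6$, continuous in $p$, such that every tail lift satisfies*
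$$
I^\circ=c_1h,\qquad J^\circ=c_2h,\qquad U^\circ=c_3h+c_4\big(h'-\lambda(q)h\big).
$$
*At zeros of $h$ it also satisfies $P^\circ=c_5h'$ and $Q^\circ=c_6h'$.*

*Proof.* The quantities $P^\circ,Q^\circ,U^\circ$ are linear in $(h,k)$, with positive coefficient of $k$. Also $k=(h'-vh)/((1-p)\eta^2)$. So only $c_3>0$ needs proof, and by continuity we may take $p=q$.

For $h=e^{\lambda x}$ with $\lambda=\lambda(q)$, the last two equations of (4.4) give
$$(1-\lambda-\nu_\alpha)U^\circ=(1-\rho)f+\rho(J^\circ+mpI^\circ)>0 .$$
By (4.2), $1-\lambda-\nu_\alpha>0$. ∎

### 4.5. Absence of percolation

**Proposition 4.7.** *Let $0<p\le p_\alpha$, and suppose that $h_p>0$ on $(0,\infty)$. Then $k_p>0$ on $[0,\infty)$. The lift of $h_p$ has $\tilde I,\tilde J,\tilde U>0$ on $(0,\infty)$, these three functions are $\asymp e^{\lambda(p)x}$ on $[1,\infty)$, and $\tilde Q(0)>0$. The only solution on $[0,\infty)$ is $X=0$.*

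*Proof.* We have $k_p'\le(1-v)k_p$, and $k_p>0$ on $[a,\infty)$. Hence $k_p>0$ everywhere. So $f>0$, and $\tilde I,\tilde J>0$ on $(0,\infty)$.

Since $\tilde X=O(e^{x/2})$, the functions $\tilde P$ and $\tilde Q$ are the averages $\overline{T_0(\tilde X)}$ and $\overline{S_0(\tilde X)}$. With $u=\overline{\tilde U}$ this gives
$$\tilde U=G+\nu u,\qquad G=(1-\rho)\overline f+\rho\,\overline{(\tilde J+mp\tilde I)}>0 .$$
Therefore $u'=u-\tilde U\le(1-\nu)u$. By Lemma 4.6, $u$ is positive for large $x$, so it is positive everywhere. Hence $\tilde U\ge\nu u>0$ and $\tilde Q(0)>0$. The growth rates follow from Lemma 4.6.

Now apply (4.5) to any solution $X$. The left side is at most $0$ and the integrand is nonnegative. So $d_S=0$ almost everywhere, and Lemma 4.2 gives $X=0$. ∎

**Corollary 4.8.** *We have $p_*>0$ and $h_{p_*}>0$ on $(0,\infty)$. Hence $\zeta(p)=0$ for $p\le p_*$.*

*Proof.* At $p=0$ we have $h_0=k_0=\exp\int_a^x(1-\rho)>0$. Suppose that $h_p$ has a zero in $[0,a]$ for some $p\le p_\alpha$, and take the smallest such $p$. By continuity $p>0$ and $h_p\ge0$. At a zero of $h_p$ we have $k_p\ne0$, so by (3.1) a zero in $(0,\infty)$ would be a sign change. The only zero is thus at $0$, and $p=p_*$. If there is no such $p$, then $p_*=p_\alpha$ and $h_{p_*}>0$. Proposition 4.7 and monotonicity of $\zeta$ give the last claim. ∎

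## 5. Analysis of the critical behavior

In Sections 5.1–5.4 we take $p=p_*+\varepsilon$ with $\varepsilon>0$ small, and write $\lambda_*=\lambda(p_*)$. Constants do not depend on $\varepsilon$ unless we say so.

### 5.1. Survival above $p_*$

We construct a real solution $(h,k)$ of (3.1) and a point $x_1$ such that, as $\varepsilon\downarrow0$,
$$
h(0)=h(x_1)=0,\qquad |h(a)|+|k(a)|\le C,\qquad x_1\to\infty,\qquad h'(x_1)\to-\infty. \tag{5.1}
$$

**Cases (a) and (b).** Put $\omega=\omega_\alpha(p)$, so that $\omega^2=\kappa\varepsilon+O(\varepsilon^2)$. Let $g$ be the first component of the solution of (3.1) started from $(0,1)$ at $x=0$. It depends smoothly on $p$.

Consider first $p=p_\alpha$. In case (b), $g$ is a positive multiple of $h_{p_\alpha}$. In case (a), the Wronskian gives
$$(g/h_{p_\alpha})'=(1-p)\eta^2\,h_{p_\alpha}(0)\,e^x/h_{p_\alpha}^2>0.$$
So $g(a)>0$, and $g'(a)/g(a)-\frac12$ is positive in case (a) and zero in case (b).

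For $p=p_\alpha+\varepsilon$, define $\varphi\in(0,\pi)$ by $\omega\cot\varphi=g'(a)/g(a)-\frac12$. Smoothness in $p$ gives
$$
\varphi\asymp\omega\ \text{ in case (a)},\qquad \varphi=\tfrac\pi2+O(\omega)\ \text{ in case (b)}. \tag{5.2}
$$
Take $h=g\sin\varphi/g(a)$. For $x\ge a$ it equals $e^{(x-a)/2}\sin(\omega(x-a)+\varphi)$. Then (5.1) holds with
$$x_1=a+(\pi-\varphi)/\omega,\qquad h'(x_1)=-\omega e^{(x_1-a)/2}.$$

**Case (c).** We first show that
$$
-h_p(0)\asymp\varepsilon. \tag{5.3}
$$
Let $X_*$ be the lift of $h_{p_*}$ at the parameter $p_*$. At the parameter $p$ it satisfies the hypothesis of Lemma 4.4, with
$$
d_E=d_T=\varepsilon J_*+(m-1)(p^2-p_*^2)(I_*+U_*),\qquad d_S=m\varepsilon(I_*+U_*).
$$
Since $\lambda(p)+\lambda_*$ stays below $1$, we may apply (4.5) to $X_*$ and the lift of $h_p$. Divide by $\varepsilon$. Dominated convergence and Proposition 4.7 show that $-h_p(0)/\varepsilon$ has a positive finite limit, which proves (5.3).

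Write $\lambda=\lambda(p)$, and let $(h^+,k^+)$ be the solution with $h^+=e^{(1-\lambda)(x-a)}$ for $x\ge a$. The Wronskian $h_pk^+-h^+k_p$ is positive. Evaluating it at $p=p_*$ and $x=0$ gives $h^+(0)<0$, which persists for small $\varepsilon$. Hence $\sigma=h_p(0)/h^+(0)\asymp\varepsilon$.

Take $h=h_p-\sigma h^+$. Then (5.1) holds with
$$e^{(1-2\lambda)(x_1-a)}=1/\sigma,\qquad h'(x_1)=-(1-2\lambda)e^{\lambda(x_1-a)}.$$

**Proposition 5.1.** *We have $\zeta(p)>0$ for all $p>p_*$.*

*Proof.* It suffices to treat small $\varepsilon$. Let $\tilde X$ be the lift of the function in (5.1), and let $X$ be any solution on an interval containing $[0,x_1]$. Then $W(0)=0$. By Lemma 4.6,
$$e^{x_1}W(x_1)=\big(mc_5I(x_1)+c_6J(x_1)\big)h'(x_1)+O(|X(x_1)|).$$
As $h'(x_1)\to-\infty$, Lemmas 4.2 and 4.4 give
$$
|h'(x_1)|\,|X(x_1)|\le C\int_0^{x_1}e^{x_1-x}\,|\tilde X(x)|\,|X(x)|^2\,dx. \tag{5.4}
$$
By Lemma 4.2(ii), the right side is at most $C_\varepsilon|X(x_1)|^2$. So every nonzero solution has $|X(x_1)|\ge c_\varepsilon>0$.

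Define $X^L$ as in Section 4.3, with "infinite" replaced by "infinite or containing a node of age above $L$". This is a nonzero solution on $[0,L]$. As $L\to\infty$ it decreases to the vector $X$ of Section 4.3. Hence $X\ne0$, and Lemma 4.2(iv) gives $\zeta>0$. ∎

### 5.2. The age at which the nonlinearity acts

From now on $X$ is the nonzero solution on $[0,\infty)$. At $p=p_*$ we have
$$\lambda_*/2\le\lambda_*(1-\lambda_*)=v_\alpha<\eta_\alpha\le\nu_\alpha<\tfrac12.$$
Fix $\mu\in(\lambda_*/2,\nu_\alpha(p_*))$, so that $\lambda_*<2\mu<1$.

The increasing function $F=I+pJ$ satisfies $F'=\nu E$. By Lemma 4.2, $E\ge F-CF^2$ for $x\ge1$. So there is a constant $F_0>0$ such that $F'\ge\mu F$ wherever $x\ge\max(a,1)$ and $F\le F_0$. Define $x^*$ by $F(x^*)=F_0$.

As $\varepsilon\downarrow0$, $X$ decreases to a solution at $p_*$. That solution is zero by Proposition 4.7, so $x^*\to\infty$. By Lemma 4.2,
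$$
|X(x)|\le Ce^{-\mu(y-x)}|X(y)|\quad(0\le x\le y\le x^*),\qquad |X(x^*)|\asymp1. \tag{5.5}
$$
Consequently $|d(x)|\le Ce^{-2\mu(x^*-x)}$ for $x\le x^*$, while $c\le|d(x)|\le C(1+x-x^*)$ for $x\ge x^*$. Uniformly for $z$ near $\lambda_*$, this gives
$$
\int_0^\infty e^{-zx}(1+|x-x^*|)\,|d|\,dx\ \asymp\ \int_{x^*+1}^\infty e^{-zx}|d|\,dx\ \asymp\ e^{-zx^*}. \tag{5.6}
$$
It also gives
$$
\int_0^\infty e^{-x}|d|\,dx\le Ce^{-2\mu x^*}. \tag{5.7}
$$

### 5.3. The finite-order regime

Assume case (c) and write $\lambda=\lambda(p)$. Fix $x\in[\max(a,1),x^*]$, and take the tail lift of
$$h(y)=e^{(1-\lambda)(y-x)}-e^{\lambda(y-x)} .$$
For $y\ge x$ we have $h\ge0$ and $h'-\lambda_*h\ge h'-\lambda h>0$. Lemma 4.6 therefore gives
$$
e^xW(x)\asymp|X(x)|,\qquad c\,h(y)\,|d(y)|\le\langle X^\circ,d\rangle(y)\le Ce^{(1-\lambda)(y-x)}|d(y)| .
$$
Integrate the Green identity over $[x,\infty)$ and use (5.6). This gives $|X(x)|\asymp e^{-\lambda(x^*-x)}$. By Lemma 4.2(ii) the estimate extends to all of $[0,x^*]$. So
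$$
\zeta\asymp e^{-\lambda x^*},\qquad |X(x)|\asymp\zeta e^{\lambda x}\quad(0\le x\le x^*). \tag{5.8}
$$

Next apply (4.5) to the lift of $h_p$. By (5.3), the left side is $\asymp\varepsilon\zeta$. As $\varepsilon\downarrow0$, the functions $e^{-\lambda x}(\tilde I,\tilde J,\tilde U)$ converge uniformly on $[0,\infty)$ to their counterparts at $p_*$. By Proposition 4.7, the limits are nonnegative, and bounded away from zero on $[1,\infty)$. We split the integral into three parts.

- The part over $[0,1]$ lies between $-o(\zeta^2)$ and $C\zeta^2$.
- On $[1,x^*]$ we have $|d|\asymp\zeta^2e^{2\lambda x}$, so this part is $\asymp\zeta^2\int_1^{x^*}e^{(3\lambda-1)x}dx$.
- The part over $[x^*,\infty)$ is $\asymp e^{(\lambda-1)x^*}\asymp\zeta^2e^{(3\lambda-1)x^*}$. This is at most a constant times the second part.

Hence
$$
\varepsilon\asymp e^{-\lambda x^*}\int_1^{x^*}e^{(3\lambda-1)x}\,dx. \tag{5.9}
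$$
Since $0<\lambda_*<\frac12$, the right side is $O(e^{-cx^*})$, so $x^*=O(\log(1/\varepsilon))$. As $\lambda=\lambda_*+O(\varepsilon)$, we may replace $\lambda$ by $\lambda_*$ in (5.8) and (5.9). We obtain
$$
\varepsilon\asymp\zeta^{(1-2\lambda_*)/\lambda_*},\qquad \varepsilon\asymp\zeta\log(1/\zeta),\qquad \varepsilon\asymp\zeta
$$
for $\lambda_*>\frac13$, $\lambda_*=\frac13$ and $\lambda_*<\frac13$ respectively. These are the estimates of Theorem 2.2(c). ∎

### 5.4. The infinite-order regimes

Assume case (a) or (b), so that $\lambda_*=\frac12<2\mu$. Keep $h,\omega,\varphi,x_1$ from Section 5.1.

We first bound $x^*$ from above. Suppose $x^*\ge x_1$. The lift of $h$ is $O(e^{x/2})$, so (5.4) and (5.5) give
$$
\omega e^{x_1/2}|X(x_1)|\le C|X(x_1)|^2\int_0^{x_1}e^{x_1-x/2}e^{-2\mu(x_1-x)}dx\le Ce^{x_1/2}|X(x_1)|^2 .
$$
Thus $|X(x_1)|\ge c\omega$. By (5.5) we have, in any case, $x^*\le x_1+C\log(1/\omega)$. The phase $\vartheta=\omega(x^*-a)+\varphi$ therefore satisfies
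$$
0<\vartheta\le\pi+o(1). \tag{5.10}
$$

Let $H$ be the first component of the complex solution of (3.1) with
$$H(x)=e^{(x-a)/2}e^{\mathrm i(\omega(x-a)+\varphi)}\qquad(x\ge a).$$
Its imaginary part is $h$, so $H(0)$ is real. The Wronskian of the real and imaginary parts is $\omega e^{x-a}/((1-p)\eta_\alpha^2)$. At $x=0$ it equals $H(0)\sin\varphi/g(a)$. Hence
$$
H(0)>0,\qquad H(0)\asymp\omega/\sin\varphi. \tag{5.11}
$$

Let $\tilde X$ be the lift of $H$, and put $D=mc_3d_E+mc_1d_T+c_2d_S\asymp|d|$. On $[a,\infty)$ we have $H'-\frac12H=\mathrm i\omega H$. Lemma 4.6 then gives, for all $x\ge0$,
$$
\langle\tilde X,d\rangle=e^{\mathrm i\vartheta}e^{(x-a)/2}D+O\big(\omega e^{x/2}(1+|x-x^*|)+1\big)\,|d| .
$$
By (5.6), $M=\int_0^\infty e^{-(x+a)/2}D\,dx\asymp e^{-x^*/2}$. Substituting in (4.5) and using (5.6) and (5.7),
$$
-\frac{H(0)\,\zeta}{pM}=e^{\mathrm i\vartheta}+O\big(\omega+e^{-(2\mu-1/2)x^*}\big). \tag{5.12}
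$$

The left side is a negative real number, and the error tends to zero. So $e^{\mathrm i\vartheta}\to-1$, and (5.10) forces $\vartheta\to\pi$. By (5.2) it follows that $x^*\ge c/\omega$. The error in (5.12) is then $O(\omega)$, so $\vartheta=\pi+O(\omega)$. This means that $x^*=(\pi-\varphi)/\omega+O(1)$.

Now (5.11) and (5.12) give
$$
\zeta\asymp\frac{\sin\varphi}{\omega}\exp\Big(-\frac{\pi-\varphi}{2\omega}\Big).
$$
Insert (5.2) and $1/\omega=(\kappa\varepsilon)^{-1/2}+O(\sqrt\varepsilon)$. This yields the estimates of Theorem 2.2(a) and (b). ∎

### 5.5. A single change point

Let $a=\log(1/\gamma)$ and $\delta=\beta$ on $[0,a)$. By (3.1) and (3.2), the left derivative of $h_p$ at $a$ is $\frac12+\Lambda(p)$. Solving $h''-h'+v_\beta h=0$ gives
$$
h_p(a-x)=e^{-x/2}y_p(x)\qquad(0\le x\le a). \tag{5.13}
$$

**Lemma 5.2.** *The function $\ell:[0,p_\alpha]\to(0,\infty]$ is continuous. It is finite exactly when $p>p_\beta$, and it is strictly decreasing where finite.*

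*Proof.* Continuity holds because $y_p(0)=1$ and the zeros of $y_p$ are simple. Since $h_0>0$ for every $a$, we have $\ell(0)=\infty$.

Fix $0<p\le p_\alpha$. Write $\eta=A-B\rho$, where $A=1-(m-1)p$ and $B=1-(2m-1)p>0$. Consider
$$
\Pi_\delta(r)=\eta_\delta r^2-r+(1-p)\rho_\delta=Ar^2-r+\rho_\delta(1-p-Br^2).
$$
When $v_\delta\le\frac14$, its roots are $r_\delta^\pm=\big(\frac12\pm\sqrt{1/4-v_\delta}\big)/\eta_\delta$. Put $\hat r=\sqrt{(1-p)/B}$. Since
$$A^2(1-p)-B=(m-1)p^2\big(m+1-(m-1)p\big)>0,$$
we have $\Pi_\delta(\hat r)>0$. So both roots lie on the same side of $\hat r$. Their product shows that they exceed $\hat r$ exactly when $\rho_\delta>A/(2B)$.

As a function of $\rho$, $v$ is a concave parabola with its maximum at $A/(2B)$. By (4.1), it exceeds $\frac14$ at the point where $\nu=\frac12$. So when $v_\delta\le\frac14$, the conditions $\rho_\delta>A/(2B)$ and $\nu_\delta<\frac12$ are equivalent. By (4.2), the roots exceed $\hat r$ exactly when $p\le p_\delta$.

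If $v_\beta>\frac14$, then $p>p_\beta$ and $y_p$ oscillates, so $\ell(p)<\infty$. If $v_\beta\le\frac14$, then $\ell(p)<\infty$ exactly when
$$
0<\Lambda-\sqrt{1/4-v_\beta}=\eta_\beta^2\big[(r_\alpha^-)^2-(r_\beta^+)^2\big].
$$
For $p>p_\beta$ this holds, because $r_\beta^+<\hat r<r_\alpha^-$. For $p\le p_\beta$, both intervals $[r_\alpha^-,r_\alpha^+]$ and $[r_\beta^-,r_\beta^+]$ lie in $(\hat r,\infty)$, where $\Pi$ is decreasing in $\rho$. One interval then contains the other, so the inequality fails.

Finally, suppose $\ell(p)=\ell(q)<\infty$ with $p<q$, and take $a$ to be this common value. By (5.13), $p_*\le p$, so $\zeta(q)>0$ by Proposition 5.1. But $h_q>0$ on $(0,\infty)$, which contradicts Proposition 4.7. So $\ell$ is injective on $(p_\beta,p_\alpha]$. It is continuous and tends to $\infty$ at $p_\beta$, so it is strictly decreasing. ∎

By (5.13) and Lemma 5.2, the cases (a), (b), (c) are respectively $a<\ell(p_\alpha)$, $a=\ell(p_\alpha)$ and $a>\ell(p_\alpha)$. In the last case $p_*=\ell^{-1}(a)$. Thus Theorem 3.1 implies Theorems 2.1 and 2.2.

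## 6. Convergence of the largest component

It remains to prove the two limits in (2.1). Since $C_1+C_2\le N_K+2K$ for every $K$, Lemma 4.1 gives
$$C_1+C_2\le(\zeta+o_P(1))\,n.$$
So it suffices to show that $C_1\ge(\zeta-o_P(1))n$ when $p>p_*$. We use the standard sprinkling argument, with the youngest vertices supplying the extra edges.

**Removing the youngest vertices.** Fix a small $\xi\in(0,a)$ and put $n'=\lfloor e^{-\xi}n\rfloor$. Up to rounding of the change times, $G_{n'}$ is the model with step function $\delta(\xi+\cdot)$. Let $\zeta^\xi$ be its survival probability.

We claim that $\zeta^\xi>0$ for small $\xi$. If $p>p_\alpha$, this is Proposition 5.1. Otherwise (5.3) provides $q\in(p_*,p)$ with $h_q(0)<0$. Then $h_q(\xi)<0$ for small $\xi$. So the threshold of the shifted model is below $q$, and Proposition 5.1 applies again.

Up to a shift of ages, the survival probabilities of this model are those of $\mathcal T$ with all nodes of age below $\xi$ deleted. As $\xi\downarrow0$ they increase to a nonzero solution on $[0,\infty)$. By Lemma 4.3, $\zeta^\xi\to\zeta$.

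**Restoring them.** Call a component of $\Gamma_{n'}(p)$ *large* if it has at least $K$ nodes. There are at most $(m+1)n/K$ large components. By Lemma 4.1, they contain at least $(e^{-\xi}\zeta^\xi-o_P(1))n$ vertices.

Condition on $\Gamma_{n'}(p)$. Split the large components into two groups, each with at least $\xi n$ vertices. Independently, each of the $n-n'$ remaining vertices has probability at least $c\xi^2$ that its first two edges are kept and point to vertices in different groups. So the groups remain unconnected with probability at most $e^{-c\xi^3n}$, where $c$ does not depend on $K$.

There are at most $2^{(m+1)n/K}$ splits. For $K$ large, with high probability every such split is bridged. On that event, one component of $G_n(p)$ contains all but at most $3\xi n$ of the vertices of the large components. Hence
$$C_1\ge\big(e^{-\xi}\zeta^\xi-3\xi-o_P(1)\big)n .$$
Letting $\xi\downarrow0$ completes the proof of Theorem 3.1, and with it Theorems 2.1 and 2.2. ∎
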